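# The Depth of Diagonal State-Space Models under Tensor-Core Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

How many layers does a diagonal state-space model (SSM) need to recognize a given regular language? We study this question when each state coordinate passes $m$ times per token through the truncating multi-term adder of a GPU tensor core. Let $\operatorname{ord}(u)$ be the eventual period of the powers of a word $u$ in the syntactic monoid. Let $\lambda$ be the maximum of $0$ and the numbers $\log^*\operatorname{ord}(u)-\log^*(m|u|)$ over nonempty $u$.

We prove that $\lambda-O(1)$ layers are necessary at every width and precision, with a constant depending only on the adder. Conversely, $\lambda+17$ layers suffice if the adder keeps $g$ extra alignment bits and fuses at least $2^g+2$ products. This construction allows arbitrary maps between layers, and its width and precision grow with the language. Under these assumptions and for fixed $m$, counting modulo $N$ takes $\log^*N\pm O(1)$ layers, whereas 4 layers recognize any star-free language and 18 layers multiply transpositions in any symmetric group.

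## 1 Introduction

The known limitations of diagonal SSMs are largely algebraic. Nonnegative multipliers rule out parity (Sarrof et al., 2024), and signed multipliers still rule out counting modulo 3 (Grazzi et al., 2025). For complex multipliers, in the finite-precision model of Shakerinava et al. (2026), the depth needed to track a group is its derived length. Other depth lower bounds restrict width and precision (Zubić et al., 2026). Rounding can also help: it creates periodic behavior in some non-diagonal recurrences with nonnegative eigenvalues (Petty et al., 2026).

Nowak, Cotterell and Boumasmoud (2026) make the arithmetic part of the model and derive impossibility results from monoid division. They show that floating-point diagonal SSMs are aperiodic when the multipliers are nonnegative, and contain only 2-groups otherwise. Their argument uses the monotonicity of IEEE addition, for which they cite Mikaitis (2024). The main subject of that article, however, is a class of adders that are *not* monotone, and this class includes tensor cores (see also Fasi et al., 2021).

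This paper determines what remains of the obstruction on such adders. Division no longer excludes any regular language, because every finite monoid divides the transition monoid of one coordinate of sufficient precision. There is nevertheless an infinite depth hierarchy, governed by how large the order of a word can be compared with its length. With width, precision and wiring unrestricted, and enough products per block, this quantity gives the optimal depth of **every regular language** up to an additive constant (Theorem 3.5). To our knowledge, no earlier result does so for an SSM with operational floating-point semantics.

The lower bound comes from a bound on cycle lengths that is independent of the number format. The upper bound spreads the work for one stretch of input over the following stretch, an idea used for non-diagonal recurrences by Peng et al. (2025) and Merrill et al. (2026). Those constructions delimit the stretches with a modular counter, which is the expensive resource here. We use the marker method of Krieger (1982) instead, and count only where the input is periodic.

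## 2 Algebraic Preliminaries

### 2.1 Words

For a word $w$ over a finite alphabet $\Sigma$, write $w(s,t]=w_{s+1}\cdots w_t$. The word has **period** $d\ge1$ if $w_i=w_{i+d}$ whenever both sides are defined. A nonempty word is **primitive** if it is not a proper power. Its rotations are then distinct. A word of length at least $d+d'$ with periods $d$ and $d'$ has period $\gcd(d,d')$ (Fine and Wilf, 1965).

### 2.2 Orders of Words

Let $\mathcal L\subseteq\Sigma^*$ be regular, with a minimal automaton of $N$ states. Let $\eta(u)$ be the transformation of these states induced by $u$, so that $\eta(\Sigma^*)$ is the syntactic monoid.

**Definition 2.1.** The **order** $\operatorname{ord}(u)$ is the least $n\ge1$ such that $\eta(u)^{j+n}=\eta(u)^j$ for all large $j$.

This identity holds for all $j\ge N$, and $\operatorname{ord}(u)\le N!$. The language is star-free exactly when all orders equal 1.

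Let $\log^*x$ be the number of applications of $\log_2$ needed to bring $x$ to at most 1, and write $(x)_+=\max(x,0)$.

**Definition 2.2.** For $m\ge1$, the **order excess** of $\mathcal L$ is
$$\lambda_m(\mathcal L)=\max_{u\in\Sigma^+}\bigl(\log^*\operatorname{ord}(u)-\log^*(m|u|)\bigr)_+ .$$

It is computable, since it suffices to examine a shortest nonempty word for each element of $\eta(\Sigma^+)$.

## 3 Tensor-Core SSMs

### 3.1 The Arithmetic Model

**Definition 3.1.** A **format** consists of a precision $p\ge2$ and exponent bounds $e_{\min}\le e_{\max}$. Put $e(x)=\max(e_{\min},\lfloor\log_2|x|\rfloor)$, with $e(0)=e_{\min}$. The finite **floats** are the reals $x$ with $|x|<2^{e_{\max}+1}$ that are multiples of $2^{e(x)-p+1}$.

Write $\mathrm{RN}$ and $\mathrm{RZ}$ for rounding to nearest and toward zero. Overflow gives $\pm\infty$, which finite addends leave unchanged. As in Nowak et al., computations producing NaN are excluded. Let $\operatorname{tr}_q$ denote truncation toward zero to a multiple of $q$.

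Fix a **block size** $k\ge1$ and a number $g\ge0$ of **extra alignment bits**.

**Definition 3.2.** A **block** $\beta$ consists of real addends $b_1,\dots,b_k$ and an integer $e_\beta\ge e_{\min}$ with all $|b_j|<2^{e_\beta+2}$. It acts on a finite float $z$ by
$$\mathrm{Add}_\beta(z)=\mathrm{RZ}\Bigl(\operatorname{tr}_q(z)+\sum_{j=1}^k\operatorname{tr}_q(b_j)\Bigr),\qquad q=2^{\max(e(z),e_\beta)-p-g+1}.$$

*Remark 3.3 (Hardware).* Away from underflow and overflow, this is the tensor-core model of Khattak and Mikaitis (2025). For half-precision inputs and single-precision accumulation, they report $(k,g)=(4,0),(8,1),(16,2)$ on the V100, A100 and H100. All three satisfy $k\ge2^g+2$. The addends are exact products, and the freedom in $e_\beta$ accommodates their unnormalized significands. Our constructions use only $e_\beta=\max_je(b_j)$, as when one factor of each product is 1.

### 3.2 Architecture Specification

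**Definition 3.4.** An **$m$-block SSM** is a sequence of layers, each with finitely many coordinates holding floats. On each letter, the layers update in order. A coordinate updates by
$$z\longmapsto \mathrm{Add}_{\beta_m}\circ\cdots\circ\mathrm{Add}_{\beta_1}\bigl(\mathrm{RN}(az)\bigr).$$
Its finite multiplier $a$ and its blocks are arbitrary functions of the letter and the updated states of the lower layers. An initial global state and a set of accepting global states determine the recognized language.

This is the diagonal recurrence $A(x)z+B(x)x$ with at most $mk$ input products per coordinate, where $A(x)z$ is the initial value of the accumulator. The evaluation is recurrence-consistent in the sense of Nowak et al., and the layers are connected by their general wirings.

**Theorem 3.5.** *There is a constant $C=C(k,g)$ such that the following hold for every $m\ge1$ and every regular language $\mathcal L$.*

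1. *Every $m$-block SSM recognizing $\mathcal L$ has at least $\lambda_m(\mathcal L)-C$ layers, whatever its format, width and multipliers.*
2. *If $k\ge2^g+2$, some $m$-block SSM with multipliers in $[0,1]$ recognizes $\mathcal L$ with at most $\lambda_m(\mathcal L)+17$ layers. For fixed $k$ and $g$, its precision is polynomial in $|\Sigma|$ and the size of the minimal automaton.*

## 4 A Lower Bound

An **elementary map** is a multiplication $z\mapsto\mathrm{RN}(az)$ or an addition $\mathrm{Add}_\beta$.

**Lemma 4.1 (Cycles).** *There is an integer $C_0=C_0(k,g)$ such that, in every format, each cycle of a composition of $L\ge1$ elementary maps has length at most $C_0L^2$.*

The proof is in Appendix B. In outline, every point of a nontrivial cycle must cross another point, and crossings occur only near powers of two. When $p$ is small, few powers of two are available to a block. When $p$ is large, the cycle cannot occupy two such neighborhoods at once.

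*Proof of Theorem 3.5(1).* Fix $u\in\Sigma^+$ and feed $uuu\cdots$ to an $\ell$-layer recognizer, starting in any reachable state. Define
$$Q_0=|u|,\qquad Q_{j+1}=Q_j\cdot\bigl(4C_0m^2Q_j^2\bigr)!\,.$$
We claim that the letter and the states of the first $j$ layers are eventually $Q_j$-periodic. This is clear for $j=0$. Given the claim for $j$, each coordinate of layer $j+1$ eventually undergoes the same composition of at most $2mQ_j$ elementary maps every $Q_j$ steps. Its orbit enters a cycle, whose length divides $(4C_0m^2Q_j^2)!$ by Lemma 4.1. This proves the claim for $j+1$.

For large $i$, the words $u^i$ and $u^{i+Q_\ell/|u|}$ therefore act identically on all reachable states. They are syntactically equivalent, so $\operatorname{ord}(u)\le Q_\ell$.

Choose an integer $x_*\ge4$, depending only on $C_0$, such that $x\,(4C_0x^2)!\le2^{x^3}$ for all integers $x\ge x_*$. Put $x_j=\max(mQ_j,x_*)$. Then $x_{j+1}\le2^{x_j^3}$, and hence $x_{j+1}^4\le2^{x_j^4}$. It follows that
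$$\log^*\operatorname{ord}(u)\le\log^*(x_\ell^4)\le\ell+\log^*(x_0^4)\le\ell+\log^*(m|u|)+C,$$
where $C\ge0$ depends only on $x_*$. Maximize over $u$. ∎

## 5 An Upper Bound

Assume $k\ge2^g+2$. Use a format with $p\ge g+3$, $e_{\min}\le-g-1$ and $e_{\max}\ge p$. We list a block by its nonzero addends. The zero block acts as the identity, so unused blocks are harmless, and a coordinate can **idle** with multiplier 1.

### 5.1 Programs

Put $\Theta=2^p$ and $\delta=2^{-g}$. On $[\Theta/2,\Theta)$ the floats are the integers, and small addends are truncated to multiples of $\delta$. On $[\Theta,2\Theta)$ the floats are the even integers, and small addends are truncated to multiples of $2\delta$. In this range we obtain the following actions.

| Block | Addends | $z<\Theta$ | $z\ge\Theta$ |
|---|---|---|---|
| $\beta_\pm$ | $2^g$ copies of $\pm\delta$ | $z\pm1$ | $z$ |
| $\beta_\times$ | $2-\delta$ and $2^g+1$ copies of $\delta$ | $\mathrm{RZ}(z+3)$ | $\mathrm{RZ}(z+2-2\delta)=z$ |

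The second row is an instance of the non-monotonicity described by Mikaitis (2024). For an integer $y$, call $\Theta+2y$ **cell** $y$.

**Lemma 5.1 (Programs).** *If $n+4\le2^{p-2}$, every self-map of the cells $0,\dots,n-1$ is computed by a sequence of $36n^2$ blocks.*

*Proof.* The blocks $(\pm2)$ give the translations $T^{\pm1}\colon y\mapsto y\pm1$. Compose from left to right, and put
$$U=\beta_+\beta_+,\qquad V=\beta_-\beta_-,\qquad J=\beta_+\beta_\times.$$
These maps fix the cells $y\ge0$ and move the cells $y<0$ by $+1$, $-1$ and $+2$, respectively. The following 16 blocks swap cells $-1$ and $0$ and fix the others.

| Starting cell | $y\le-2$ | $-1$ | $0$ | $y\ge1$ |
|---|---|---|---|---|
| after $TVV$ | $y-1$ | $0$ | $1$ | $y+1$ |
| then $T^{-2}VT^2$ | $y-2$ | $-1$ | $0$ | $y+1$ |
| then $J$ | $y$ | $1$ | $0$ | $y+1$ |
| then $UT^{-1}$ | $y$ | $0$ | $-1$ | $y$ |

The four blocks $UV$ merge cell $-1$ into cell $0$ and fix the others.

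A *sweep* applies $T^{-1}$ a total of $n-1$ times, optionally swapping or merging after each application, and then applies $T^{n-1}$. It visits the adjacent pairs from left to right and uses fewer than $18n$ blocks. By bubble sort, $n-1$ sweeps realize any permutation. One sweep collapses each interval of a given interval partition onto its last cell.

Every self-map is a permutation, followed by such a collapse, followed by a permutation. Thus $2n-1$ sweeps suffice, and we pad with zero blocks. All cells visited satisfy $|y|\le n+4$, so they lie in the stated range. ∎

Two further operations take a single time step.

- **Overwrite.** Multiplier 0 and block $(v)$ set the coordinate to $v$.
- **Toggle.** Multiplier $1-2^{-p}$ sends $\Theta,\Theta+2$ to $\Theta-1,\Theta$. The block $\beta_\times$ sends these to $\Theta+2,\Theta$. Together they exchange cells 0 and 1.

### 5.2 Signals

**Definition 5.2.** A **signal** is a function of the input prefix with finitely many values. We write $x(t)$ for its value after $t$ letters. It is **available at depth $\ell$** if it is a function of the global state of an $\ell$-layer SSM with multipliers in $[0,1]$.

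By running SSMs side by side, any function of finitely many signals available at depth $\ell$ is available at depth $\ell$. Such signals can control layer $\ell+1$.

**Lemma 5.3 (Windows and latches).** *Let $x$ be available at depth $\ell$, or let $x$ be the current letter and $\ell=0$. The following are available at depth $\ell+1$.*

1. *The last $p-1$ values of $x$, with blanks at nonpositive times.*
2. *The value of $x$ at the latest positive time when a given condition held, or a blank if it never did. The condition must be available at depth $\ell$.*

*Proof.* Encode the values of $x$ by nonzero bit strings and use one coordinate per bit $b$.

For (1), store $z=2^{p-1}+y$ with $0\le y<2^{p-1}$, initially $y=0$. Multiplier $1/2$ and addend $(1+b)2^{p-2}$ give $y\mapsto b\,2^{p-2}+\lfloor y/2\rfloor$. This is a shift register of $p-1$ bits.

For (2), start at 0, overwrite with $b$ when the condition holds, and idle otherwise. ∎

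### 5.3 Timers

**Definition 5.4.** A **timer** is a function $\tau$ of the input prefix with $\tau(0)=0$ and $\tau(t)\in\{0,\tau(t-1)+1\}$. It is **known modulo $Q$** at depth $\ell$ if $\tau\bmod Q$ and the condition $\tau=0$ are available there.

**Lemma 5.5 (Amplification).** *Let $n+4\le2^{p-2}$. A timer known modulo $Q$ at depth $\ell$ is known modulo $Qn$ at depth*
$$\ell+13+\bigl(\log^*n-\log^*(mQ)\bigr)_+ .$$

*Proof.* Suppose $\tau$ is known modulo $Q'$. We describe two kinds of layer. In both, every coordinate starts in cell 0 and is overwritten with cell 0 whenever $\tau=0$.

A *doubling layer* toggles when $\tau$ is a positive multiple of $Q'$ and idles at other positive values. It makes $\tau$ known modulo $2Q'$.

A *counting layer* has one coordinate for each $1\le r\le\nu$, where $\nu=\min(n,\lfloor\sqrt{mQ'}/6\rfloor)$. Pad the program for the cyclic shift of $r$ cells to $mQ'$ blocks and split it into $Q'$ pieces of $m$ blocks. When $\tau=jQ'+i$ with $j\ge0$ and $1\le i\le Q'$, run piece $i$ with multiplier 1. Applying the remaining pieces to the stored value would give cell $(j+1)\bmod r$. The stored value and $i$ therefore determine $j\bmod r$. Hence $\tau$ becomes known modulo $Q'\operatorname{lcm}(1,\dots,\nu)$.

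Use ten doubling layers, and then counting layers until one has $\nu=n$. The final modulus is a multiple of $Qn$.

To count the layers, put $s=\sqrt{mQ'}/12$. After the doublings, $s\ge2\sqrt{mQ}\ge2$. We use $\operatorname{lcm}(1,\dots,\nu)\ge2^{\nu-1}$, which follows from Nair (1982) for $\nu\ge7$ and by inspection otherwise. A counting layer with $\nu<n$ has $\nu=\lfloor2s\rfloor$, so it replaces $s$ by at least $s\,2^{s-1}\ge2^s$. Unless we have already finished, one such layer gives $s\ge mQ$, and another $(\log^*n-\log^*(mQ))_++1$ give $s>n$. The next layer has $\nu=n$. ∎

Periodic input supplies timers directly. For primitive $u$, let $\mu_u(t)$ be the length of the longest suffix of $w(0,t]$ that is a prefix of $u^\infty=uuu\cdots$. Put $\tau_u=(\mu_u-|u|)_+$.

**Lemma 5.6.** *The function $\tau_u$ is a timer. If $2|u|<p$, it is known modulo $|u|$ at depth 1.*

*Proof.* The rotations of $u$ are distinct. Thus two prefixes of $u^\infty$ that end in the same $|u|$ letters have congruent lengths modulo $|u|$.

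Suppose $\mu_u(t)>|u|$. Then $\mu_u(t-1)\ge\mu_u(t)-1\ge|u|$, and these two lengths are congruent. The longest match at time $t-1$ therefore extends by $w_t$, which gives $\mu_u(t)=\mu_u(t-1)+1$. So $\tau_u$ is a timer.

By deleting initial copies of $u$, we see that $\tau_u(t)>0$ exactly when there is a match with length in $(|u|,2|u|]$. That length is congruent to $\tau_u(t)$. Both facts can be read from a window of $2|u|$ letters. ∎

### 5.4 Cuts

The next lemma is a causal version of Krieger's marker lemma. It is proved in Appendix C.

**Lemma 5.7 (Cuts).** *For every $P\ge2$ there are an integer $D\ge P$, polynomial in $P$ and $|\Sigma|$, and a rule designating certain times as cuts, with the following properties.*

1. *Time 0 is a cut. Whether $t$ is a cut depends only on the last $2D$ letters, padded with blanks.*
2. *Distinct cuts are at least $P$ apart.*
3. *Suppose $s$ is a cut, no cut lies strictly between $s$ and $t$, and $t-s\ge D+2P$. Then $w(s,t-D]$ is a prefix of $u^\infty$ for a primitive word $u$ with $|u|<P$, determined by $w(s,s+2P]$.*

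### 5.5 The Cascade

*Proof of Theorem 3.5(2).* Identify the $N$ states of the minimal automaton with cells $0,\dots,N-1$. Apply Lemma 5.7 with $P=36N^2$, and put $H=D+(N+2)P$. Choose $p$ with
$$p>H+2D,\qquad 2^{p-2}\ge N!+4.$$
A polynomial value suffices. For $t\ge1$, let $s(t)$ be the latest cut strictly before $t$.

**The window.** Layer 1 stores the last $p-1$ letters. It determines which of the times $t-H,\dots,t$ are cuts.

**The counters.** For every primitive $u$ with $|u|<P$, apply Lemmas 5.5 and 5.6 with $Q=|u|$ and $n=\operatorname{ord}(u)$. All the residues
$$c_u(t)=\tau_u(t)\bmod |u|\operatorname{ord}(u)$$
are then available at depth $\ell=\lambda_m(\mathcal L)+14$.

**The current segment.** Layer $\ell+1$ stores the last $D+1$ values of the residues. Whenever $t-s(t)=2P$, it also latches the residues and the last $2P$ letters. We claim that
$$\sigma(t)=\eta\bigl(w(s(t),t]\bigr)$$
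is available at this depth. Write $s=s(t)$. If $t-s\le H$, the window determines $\sigma(t)$. Otherwise Lemma 5.7 gives
$$w(s,t]=u^ju'v,$$
where $u'$ is a proper prefix of $u$, $|v|=D$ and $j\ge N$. The latch determines $u$, and the window determines $v$. The timer $\tau_u$ is positive throughout $[s+2P,t-D]$, so
$$|u^ju'|=2P+\tau_u(t-D)-\tau_u(s+2P).$$
The delayed and latched residues give this length modulo $|u|\operatorname{ord}(u)$. They thus determine $u'$ and $j\bmod\operatorname{ord}(u)$. Since $j\ge N$, this determines $\eta(u)^j$ and proves the claim.

**The completed segments.** Layer $\ell+2$ latches $\sigma(t)$ at every positive cut. Layer $\ell+3$ has one coordinate, initially the cell of the initial state. For each positive cut $c$, it runs the $P$-block program of the latched map at times $c,\dots,c+P-1$, one block per step. At all other times it idles. The window supplies the position in the program.

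Each program ends before the next cut. By induction, the program started at $c$ ends in the automaton state reached on $w(0,c]$.

**Acceptance.** Let $c$ be the latest cut with $c\le t$. The global state determines which blocks, if any, are still to be run. Their composition, applied to the last coordinate, gives the automaton state at time $c$. If $t>c$, applying $\sigma(t)$ gives the state at time $t$. Membership in $\mathcal L$ is therefore a function of the global state of $\ell+3=\lambda_m(\mathcal L)+17$ layers. ∎

## 6 Case Study: Counters and Groups

The word problem of a group, over a given generating alphabet, is the language of words whose product is the identity.

**Corollary 6.1.** *Let $k\ge2^g+2$. With width and format unrestricted, the least depth of an $m$-block SSM satisfies the following. The implied constants depend only on $k$ and $g$.*

| Language | Least depth |
|---|---|
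| Binary words whose number of 1s is divisible by $N$ | $(\log^*N-\log^*m)_+\pm O(1)$ |
| The hardest language with an $N$-state automaton | $(\log^*N-\log^*m)_+\pm O(1)$ |
| Word problem of a finite group with largest element order $o$, all elements being letters | $(\log^*o-\log^*m)_+\pm O(1)$ |
| Word problem of $S_n$ over the transpositions | at most 18 |
| Any star-free language | at most 4 |

*Proof.* In the first and third rows, a single letter has the largest order, and Theorem 3.5 applies. The second row follows from the first and from $\operatorname{ord}(u)\le N!$.

A permutation with cycle lengths $n_i$ requires at least $\sum_i(n_i-1)$ transpositions. Its order is at most $\prod_in_i\le2^{\sum_i(n_i-1)}$. In the fourth row we therefore have $\operatorname{ord}(u)\le2^{|u|}$ and $\lambda_m\le1$.

In the last row all orders are 1. The residues of Section 5.5 are then available at depth $\ell=1$. ∎

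*Remark 6.2 (Division does not determine depth).* Take one coordinate with multiplier 1 and five letters acting by the blocks $(2),(-2),\beta_+,\beta_-,\beta_\times$. By Lemma 5.1, every transformation monoid on at most $2^{p-2}-4$ points divides its transition monoid. No argument using division alone can therefore exclude a regular language from depth 1 in all formats. Indeed, for fixed $m$, the same monoid $S_n$ needs bounded depth over transpositions and unbounded depth over all permutations.

## 7 Conclusion

Under monotone floating-point addition, a counter whose modulus is not a power of two is impossible for a real diagonal SSM. Under tensor-core addition with $k\ge2^g+2$, this impossibility becomes a cost in depth that no amount of width or precision removes. When width, precision and wiring are free, counting the repetitions of a single word is also the only source of depth, up to an additive constant.

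## A Limitations

The lower bound holds in every format, but the upper bound chooses the format after the language and may use exponential width. It does not assert that single precision suffices. Its wirings are arbitrary finite maps. The additive constants exceed $\log^*N$ at practical sizes, so the hierarchy is asymptotic.

The state must enter the multi-term adder. If $B(x)x$ is computed separately and added to the state by an IEEE operation, the results of Nowak et al. apply unchanged. Our theorems concern Definition 3.2. We report no hardware experiments and make no claim about learnability.

## B Proof of the Cycle Lemma

**Removing signs.** Rounding is odd, and $\mathrm{Add}_\beta(-z)=-\mathrm{Add}_{-\beta}(z)$. If $f$ is a composition of $L$ elementary maps, the signs in $f\circ f$ can therefore be moved to the end, where they cancel. So $f\circ f$ is a composition of $2L$ elementary maps with nonnegative multipliers. Its cycles are at least half as long as the corresponding cycles of $f$. At the cost of a factor 8 in $C_0$, we may assume that all multipliers are nonnegative.

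**Crossings.** Let $f=\phi_L\circ\cdots\circ\phi_1$ have a cycle $X_0$ of size $n\ge2$. Put $X_t=\phi_t(X_{t-1})$, so that $X_L=X_0$. Each $\phi_t$ is injective on $X_{t-1}$, and in particular no multiplier is zero. Infinite values are then fixed by every $\phi_t$, so all values in the sets $X_t$ are finite.

Points $x<y$ of $X_{t-1}$ **cross** at step $t$ if $\phi_t(x)>\phi_t(y)$. A trajectory that never crosses another keeps its rank and is fixed by $f$. Hence
$$n\le\sum_{t=1}^L\#\{\text{points involved in a crossing at step }t\}.\tag{1}$$
Multiplications are monotone, so only additions contribute.

**Two estimates.** Put $\kappa=2^{p+g-1}$ and $K=k2^{g+3}$. Associate with an elementary map $\phi$ the triple $(\alpha,b,e_0)$, equal to $(a,0,e_{\min})$ for a multiplication and to $(1,\sum_jb_j,e_\beta)$ for an addition. Define
$$E(z)=\max(e(\alpha z),e_0),\qquad q(z)=2^{E(z)}/\kappa .$$
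For finite $z$ and $\phi(z)$,
$$\phi(z)\in q(z)\mathbb Z,\qquad|\phi(z)-\alpha z-b|\le Kq(z).\tag{2}$$
For a multiplication, this holds because the rounding grid has spacing $2^gq(z)$. For an addition, alignment loses less than $(k+1)q(z)$. The aligned sum has magnitude below $(4k+2)2^{E(z)}$, so final rounding loses at most $(4k+2)2^gq(z)$. Truncation to a power-of-two grid preserves divisibility by $q(z)$.

We also have
$$E(y)\ge E(x)+2\quad\Longrightarrow\quad\alpha|x-y|\ge\kappa q(y)/2,\tag{3}$$
since in that case $|\alpha y|\ge2^{E(y)}$ and $|\alpha x|<2^{E(y)-1}$.

Finally, an addition fixes every $z$ with $E(z)\ge e_\beta+p+g+1$, because all its addends are truncated to zero.

**Bounded precision.** Suppose $\kappa<16K$. If an addition moves $z$, then both $z$ and its image have magnitude below $M=4(\kappa+k)2^{e_\beta}$. In a crossing, at least one point moves. If the other is fixed, it lies between the moving point and its image. Thus both images lie in $(-M,M)$.

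These images are multiples of $2^{e_\beta}/\kappa$. By injectivity, at most $8\kappa(\kappa+k)$ points cross at any step, and (1) gives $n=O_{k,g}(L)$. From now on, assume $\kappa\ge16K$.

**Location of crossings.** Let $x<y$ cross, and let $E$ be the larger of $E(x)$ and $E(y)$. By (2),
$$y-x\le2K2^E/\kappa.$$
The two exponents are different, since $\mathrm{Add}_\beta$ preserves the order of points with the same $q$. By (3), they differ by exactly one. Some $\theta=\pm2^E$ therefore lies in $[x,y]$. Call it the **site** of the crossing.

Both points are within $2K|\theta|/\kappa\le|\theta|/8$ of $\theta$. The interval of radius $2K|\theta|/\kappa$ has length $64k\,2^{E-p}$, and its floats are at least $2^{E-p}$ apart. Thus at most $64k+1$ points cross at one site. At least one of $x,y$ moves, so $e_\beta<E\le e_\beta+p+g+1$. Each step consequently has at most $2(p+g+1)$ sites, and (1) yields
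$$n\le2(64k+1)(p+g+1)L.\tag{4}$$
It remains to remove the dependence on $p$.

**The spread grows slowly.** Let $\Delta_t$ be the diameter of $X_t$ and $\gamma_t$ its smallest gap. Call $\rho_t=\Delta_t/\gamma_t\ge1$ its **spread**. Let $\alpha_t$ be the value of $\alpha$ for $\phi_t$, and let $q_t$ be the maximum of its function $q$ on $X_{t-1}$. We claim that
$$\Delta_t\le\alpha_t\Delta_{t-1}+2Kq_t,\qquad\gamma_t\ge\alpha_t\gamma_{t-1}/(4K).\tag{5}$$
The first inequality follows from (2). For the second, take distinct $x,y\in X_{t-1}$ with $q(x)\le q(y)$, and put $d=|\phi_t(x)-\phi_t(y)|$. By (2), $d\ge q(x)$ and
$$\alpha_t|x-y|\le d+K\bigl(q(x)+q(y)\bigr).$$
If $q(y)\le2q(x)$, the right side is at most $4Kd$. Otherwise (3) bounds it by $d+\alpha_t|x-y|/4$. This proves (5).

Call step $t$ *wide* if two exponents $E(z)$ on $X_{t-1}$ differ by at least two, and *narrow* otherwise.

- At a wide step, (3) gives $\alpha_t\Delta_{t-1}\ge\kappa q_t/2\ge8Kq_t$. By (5), $\rho_t\le5K\rho_{t-1}$.
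- At a narrow step, all images are multiples of $q_t/2$, so $\gamma_t\ge q_t/2$. By (5), $\rho_t\le4K\rho_{t-1}+4K$.

In both cases,
$$\rho_t\le8K\rho_{t-1}.\tag{6}$$

**Some step is coarse.** We claim that, for some $t$,
$$\alpha_t\Delta_{t-1}<8KnL\,q_t.\tag{7}$$
Suppose not, and put $\varepsilon=1/(8nL)$ and $A_t=\alpha_1\cdots\alpha_t$. Then $Kq_t\le\varepsilon\alpha_t\Delta_{t-1}$ at every step, and (5) gives
$$\Delta_t/A_t\le(1+2\varepsilon)^L\Delta_0\le2\Delta_0.$$
By (2), the signed difference of two trajectories, divided by $A_t$, changes by at most $4\varepsilon\Delta_0$ per step. The total change is at most $\Delta_0/(2n)$.

Some gap between consecutive points of $X_0$ has length at least $\Delta_0/(n-1)$. Every pair separated by this gap keeps its order. Hence $f$ preserves the set of points below the gap, which is impossible for a single cycle. This proves (7).

**Conclusion.** Put $\rho_*=20KnL(8K)^L$.

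First suppose $\kappa>8K\rho_*$. Then $\kappa\ge16KnL$, so a step satisfying (7) cannot be wide. At that step, $\gamma_t\ge q_t/2$ and (5) give $\rho_t\le20KnL$. Following (6) around the cycle shows that every $X_t$ has spread at most $\rho_*$.

Suppose one step had two sites $\theta\ne\theta'$, with $|\theta|\le|\theta'|$. Since $|\theta-\theta'|\ge|\theta'|/2$, its input set would have diameter at least $|\theta'|/4$. It would also have a gap of at most $2K|\theta|/\kappa$. Its spread would be at least $\kappa/(8K)>\rho_*$, a contradiction. Each step therefore has at most one site, and (1) gives $n\le(64k+1)L$.

Now suppose $\kappa\le8K\rho_*$. Taking logarithms gives $p+g+1=O_{k,g}(L+\log_2n)$. By (4) and $\log_2n\le2\sqrt n$, there is a constant $c=c(k,g)$ with
$$n\le cL(L+\sqrt n).$$
Hence $\sqrt n\le(c+\sqrt c)L$. ∎

## C Proof of the Cut Lemma

Extend the input arbitrarily to an infinite word. Call a position $i\ge2P$ **irregular** if $w(i-2P,i]$ has no period less than $P$. Join two distinct irregular positions when their distance is less than $P$. Each position has fewer than $2P$ neighbors. Neighbors carry different factors, since otherwise their distance would be a period of the common factor.

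**A local independent set.** We use the color reduction of Linial (1992). Let $r$ be the least prime greater than $\max(|\Sigma|,4P^2)$, and embed $\Sigma$ in $\mathbb F_r$. Read the factor at $i$ as the coefficients of a polynomial $f_i$ of degree less than $2P$. There are fewer than $4P^2$ points at which $f_i$ agrees with the polynomial of some neighbor. Let $x_i$ be the least point at which it agrees with none. The pairs $(x_i,f_i(x_i))$ form a proper coloring with $r^2$ colors.

Process the colors in a fixed order, making a position a **marker** when none of its neighbors is already one. Distinct markers are at least $P$ apart. Every irregular position is at distance less than $P$ from a marker, possibly itself. With $R=(r^2+1)P$, whether $i$ is a marker is a fixed function of the letters in $(i-R-2P,i+R]$, padded with blanks.

**The cuts.** Put $D=R+P$. Declare $t$ a cut if $t=0$ or $t-R$ is a marker. This depends only on the last $2D$ letters, which proves (1). Markers are at least $P$ apart and lie at positions at least $2P$, which proves (2).

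For (3), suppose some $i\in[s+2P,t-D]$ were irregular. A marker $j$ with $|j-i|<P$ would give a cut $j+R$ strictly between $s$ and $t$. Thus every factor of length $2P$ in $w(s,t-D]$ has least period below $P$.

Two consecutive such factors, with least periods $d$ and $d'$, share $2P-1\ge d+d'$ letters. By Fine and Wilf, their overlap has period $\gcd(d,d')$. The overlap contains a full period of each factor, so both factors have period $\gcd(d,d')$, and $d=d'$.

It follows that $w(s,t-D]$ has the least period $d$ of its first $2P$ letters as a period. Its first $d$ letters form the required word $u$, which is primitive by the minimality of $d$. ∎
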